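# AN EXACT STABILITY THRESHOLD AND ERROR LAW FOR THE IMPLICIT FILTER ON THE TORUS WITH INTERPOLATION OF ANY ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** The implicit filter computes a filtering density on $N$ grid nodes by solving the state equation backward for $M$ noise samples and interpolating. We study its long time behavior for fixed $M$ and $N\to\infty$, for smooth invertible dynamics on a $d$-dimensional torus with positive noise densities. Samples are drawn independently at each node and carry the Jacobian weight. The interpolation is local, piecewise polynomial and of any order, so its weights may be negative. We give a variational formula for a critical sample size $M_c$. If $M>M_c$, the filter converges uniformly in time, and we identify the exponent of its sampling error. If $M<M_c$, then, apart from one exceptional initial density, it breaks down after about $\log N/\log(M_c/M)$ steps. Cubic interpolation has a threshold at least $e^{d/6}$ times that of multilinear interpolation.

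## 1. Introduction

A numerical filter approximates the conditional density of a hidden state as observations arrive, and it should remain accurate however long it runs. For linear Gaussian models the Kalman filter is exact. For mixing nonlinear models the particle filter converges uniformly in time [8]. Whiteley, Lee and Heine [15] asked how little interaction between particles this requires, and a sufficiently large fixed number of neighbors is known to be enough [13]. These results give sufficient conditions and rely on nonnegative weights.

Bao, Cao and Han [1] introduced the implicit filter, which stores the density at $N$ nodes and predicts each nodal value from $M$ backward solutions of the state equation. They reported better stability than the particle filter, with $M=10$ in their first example. The meshfree version [2] was run with $M=6$ and $N=4000$. The available theory does not cover this regime. The theorem in [1] fixes the time and lets first $N$ and then $M$ tend to infinity, and the analysis of a related filter in [12] also lets $M\to\infty$. Bréhier and Faou [5] bound the sampling error of a similar scheme for the heat equation, with linear interpolation and a finite horizon.

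This paper determines how many samples long time stability requires. We consider the model of Section 2 on a torus under (A1)–(A3), with independent samples at each node and the Jacobian weight. Let $\phi$ be the interpolation kernel, and let $\Pi$ be the function (3.1), which depends only on the model. The critical sample size is given by

$$\log M_c=\inf_{1<r\le2}\frac{\Pi(r)+\log\int|\phi|^r}{r-1}.\tag{1.1}$$

The results are the following.

(i) On every time scale $\tau\log N$ before breakdown, the sampling error has an explicit exponent (Theorem 1).

(ii) If $M>M_c$, the filter converges uniformly over all times at an algebraic rate, whose sampling exponent is optimal (Theorem 2).

(iii) If $M<M_c$, uniform convergence fails, and the failure occurs at time $(1+o(1))\log N/\log(M_c/M)$ (Theorem 3).

Uniform convergence in the boundary case $M=M_c$ is not decided here.

For multilinear interpolation, (1.1) reduces to $\log M_c=\mathcal I-\Lambda-d/2$, where $\mathcal I$ is the information rate of the observations and $\Lambda$ is the sum of the Lyapunov exponents. Every kernel of order at least three changes sign, and then the infimum is attained at some $r>1$.

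Conditions of this type come from models on trees. The entropy condition is due to Kahane and Peyrière [11]. Moments of order $r\in(1,2]$ govern cascades and polymers with complex weights [3, 4, 9], which Cook and Derrida [7] related to products of sparse random matrices. We also use the link between decay of a partition function and localization [6]. A finite grid, however, resembles a tree for only $O(\log N)$ steps, and negative weights allow the computed mass to cancel. The main new steps are a lower bound on the noise that survives cancellation (Lemma 6) and a proof that the filter recovers from an arbitrary signed state (Lemma 7 and Theorem 2).

Section 2 describes the algorithm, Section 3 contains the analysis, and Section 4 evaluates the threshold in examples.

## 2. Methodology and the implicit filter algorithm

On $\mathcal B=\mathbb R^d/\mathbb Z^d$, consider

$$X_t=f(X_{t-1})+W_{t-1},\qquad Y_t\mid X_t\sim g(\cdot\,|X_t),\qquad t\ge1.$$

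Here $f$ is a diffeomorphism, $X_0$ has density $p_0$, the $W_t$ are i.i.d. and independent of $X_0$, and the observations are conditionally independent given the states. We write $\langle\sigma,\zeta\rangle=\int_{\mathcal B}\sigma\zeta$.

### 2.1. Bayesian optimal filter

Let $p(u|x)$ be the transition density, and put

$$P\sigma(u)=\int p(u|x)\sigma(x)\,dx,\qquad g_t(x)=\frac{g(Y_t|x)}{p(Y_t|Y_{1:t-1})},\qquad K_t\sigma=g_tP\sigma .$$

The density $p_t$ of $X_t$ given $Y_{1:t}$ satisfies $p_t=K_tp_{t-1}$. We write $K_{s,t}=K_t\cdots K_{s+1}$, and similarly for other operators. A star denotes the adjoint.

### 2.2. The inverse algorithm

A *kernel of order* $k\ge1$ is a continuous, compactly supported function $\phi$ on $\mathbb R^d$ that is a polynomial on each unit lattice cube and satisfies $\sum_{z\in\mathbb Z^d}\pi(z)\phi(x-z)=\pi(x)$ for all polynomials $\pi$ of degree less than $k$. In particular $\int\phi=1$. Multilinear interpolation has order 2, and tensor cubic Lagrange interpolation has order 4.

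Let $u_1,\dots,u_N$ be the uniform grid of mesh $h=N^{-1/d}$. Put $\phi_i(x)=\phi((x-u_i)/h)$, regarded as a function on $\mathcal B$, and $J=1/|\det Df|$. Starting from $\sigma_0=\sum_ip_0(u_i)\phi_i$, the step to time $t$ is as follows.

1. Draw fresh independent noise samples $w_t^{ij}$, for $i\le N$ and $j\le M$, and solve $f(x_t^{ij})+w_t^{ij}=u_i$.
2. Predict the nodal values $\xi_t^i=M^{-1}\sum_j(J\sigma_{t-1})(x_t^{ij})$.
3. Update and interpolate: $\sigma_t=A_t\sigma_{t-1}:=\sum_ig_t(u_i)\xi_t^i\phi_i$.
4. Output $\rho_t=\sigma_t/\int\sigma_t$.

The denominator of $g_t$ cancels in step 4 and need not be known. If $\sigma_t$ vanishes identically, it is reset to $1$.

The point $x_t^{ij}$ has density $q(x|u_i)=p(u_i|x)/J(x)$. The mean of $A_t$ over the samples is therefore

$$Q_t\sigma=\sum_i(K_t\sigma)(u_i)\,\phi_i .$$

**Note 1.** Bayes' formula is applied at the nodes, as in [2]. There are two further differences from [1].

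- Formula (2.11) of [1] omits $J$. This replaces $p$ by $q$, and in general gives the wrong limit when $J$ is not constant.
- In [1] all nodes share their samples, so that for fixed $M$ grid refinement leads to the filter for an empirical noise law. Independent draws, as in [5, 12], need the same number of backward solves.

## 3. Long time convergence

We work under the following assumptions.

(A1) The map $f$ is a smooth diffeomorphism, and $X_0$ and $W_t$ have smooth positive densities.

(A2) The likelihood is positive and smooth in $x$. The function $\ell(y)=1+\max_{1\le n\le k}\|D_x^n\log g(y|\cdot)\|_\infty$ satisfies $\sup_x\int e^{a\ell(y)}g(y|x)\,dy<\infty$ for every $a$.

(A3) The function $Jp_0$ is not constant.

Assumption (A2) holds for a smooth observation function with nondegenerate additive Gaussian noise. Assumption (A3) makes the first prediction random and is used only for lower bounds.

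Fix a nonconstant continuous test function $\varphi$ with $|\varphi|\le1$, and let

$$\mathcal E_t=\min\{1,|\langle\rho_t-p_t,\varphi\rangle|\},$$

with $\mathcal E_t=1$ if $\int\sigma_t=0$.

**DEFINITION 1.** Let

$$\Pi(r)=\lim_{t\to\infty}\frac1t\,E\log E\Big[\prod_{s=1}^t(g_sJ)(X_s)^{r-1}\,\Big|\,Y_{1:t}\Big],\tag{3.1}$$

$$\psi(r)=\Pi(r)+\log\int|\phi|^r-(r-1)\log M\quad(r>0),\qquad \alpha(\tau)=\max_{1\le r\le2}\frac{r-1-\tau\psi(r)_+}{r}.$$

Define $M_c$ by (1.1). Put $\tau_c=1/\log(M_c/M)$ if $M<M_c$, and $\tau_c=\infty$ otherwise.

Thus $M>M_c$ exactly when $\psi$ is negative somewhere on $(1,2]$, and $\alpha(\tau)>0$ exactly when $\tau<\tau_c$.

### 3.1. Preliminary estimates

Choose $\kappa>1$ such that $p,q,J,p_0$ take values in $[\kappa^{-1},\kappa]$, and put $\ell_t=\ell(Y_t)$. Then $g_t$, $1/g_t$ and the first $k$ derivatives of $g_t$ are bounded by $e^{C\ell_t}$.

Let $\mathcal F_t$ be generated by the states, observations and samples up to time $t$. We study windows of length $T=\lfloor\tau\log N\rfloor$, divided into blocks of length $L=\lceil\delta\log N\rceil$. In Lemmas 2–4 and 7 the window may start at any time, which is relabeled $0$, and all statements are conditional on the past up to that time. The symbol $E^Y$ denotes averaging over the samples in the window, with the observations fixed.

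The number $\delta$ is always chosen small after the other parameters, and then $N$ is taken large. Constants $C$ do not depend on $\delta$, $N$ or the starting time. The exponent in a probability bound $N^{-c}$ may depend on $\delta$.

We analyze the linear recursion $\sigma_t=A_t\sigma_{t-1}$. It agrees with the algorithm whenever its final value is nonzero, which holds on all the events used in our conclusions.

**LEMMA 1.** *Let $\vartheta=1-\kappa^{-2}$. The function $K_{s,t}^*1$ is $C$-Lipschitz with values in $[\kappa^{-2},\kappa^2]$, and*

$$\|K_{s,t}^*\zeta-\langle p_t,\zeta\rangle K_{s,t}^*1\|_\infty\le2\kappa^2\vartheta^{t-s}\|\zeta\|_\infty .$$

*Proof.* This is the usual mixing argument [8]. For $s<t$ we have $K_{s,t}^*1=\int p(u|\cdot)b(u)\,du$ with $b>0$, and $\langle p_s,K_{s,t}^*1\rangle=1$. This gives the first two claims.

Reweighting the state chain by positive functions of single states produces a Markov chain with transition densities of the form

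$$\frac{p(u|x)b(u)}{\int p(u'|x)b(u')\,du'}\ge\kappa^{-2}\frac{b(u)}{\int b}.$$

Each step of this chain contracts oscillations by $\vartheta$. Hence $K_{s,t}^*\zeta/K_{s,t}^*1$ has oscillation at most $2\vartheta^{t-s}\|\zeta\|_\infty$. The number $\langle p_t,\zeta\rangle$ is an average of its values. ∎

Define

$$Z_{s,t}(r)=\int\prod_{n=s+1}^tp(x_n|x_{n-1})\,g_n(x_n)^rJ(x_n)^{r-1}\,dx_s\cdots dx_t .$$

Let $\mathcal I=\lim t^{-1}I(X_{1:t};Y_{1:t})$ be the mutual information rate, and let $\Lambda$ be the stationary mean of $\log|\det Df|$.

**LEMMA 2.** *The limit (3.1) exists for all real $r$. The function $\Pi$ is convex and differentiable, with $\Pi(0)=\Pi(1)=0$ and $\Pi'(1)=\mathcal I-\Lambda$. For each $r$, with probability at least $1-N^{-c}$, all $0\le s<t\le T$ satisfy*

$$\sum_{n=s+1}^t\ell_n\le C(t-s)+\delta^2\log N,\qquad|\log Z_{s,t}(r)-(t-s)\Pi(r)|\le\delta^2\log N.\tag{3.2}$$

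*Proof.* Define $z_{s,t}(r)$ like $Z_{s,t}(r)$, with $g(Y_n|\cdot)$ in place of $g_n$. Then $\lambda_{s,t}=\log z_{s,t}(r)-r\log z_{s,t}(1)$ depends only on $Y_{s+1:t}$. Changing the starting point of one transition changes these integrals by a factor of at most $\kappa^2$. Hence

$$|\lambda_{s,t}-\log Z_{s,t}(r)|\le C,\qquad|\lambda_{s,t'}-\lambda_{s,t}-\lambda_{t,t'}|\le C .$$

Also $|\lambda_{s,t}|\le C\sum_{n=s+1}^t\ell_n$.

For the stationary model, $E\lambda_{0,n}$ is additive up to a bounded error, so it equals $n\Pi(r)+O(1)$ for some number $\Pi(r)$. A chain started anywhere can be coupled to the stationary one so that states and observations agree after a geometric time. It follows that

$$|E[\lambda_{s,s+n}\mid\mathcal F_s]-n\Pi(r)|\le C .$$

This proves (3.1), since the conditional expectation there is comparable to $Z_{0,t}(r)$.

Cut $[s,t]$ into pieces of a fixed length $n$ much larger than $\tau/\delta^2$. The corresponding terms $\lambda$ have uniformly bounded conditional exponential moments. Chernoff's bound for martingales and a union bound give the second part of (3.2). The first part follows from $E[e^{\ell_n}|\mathcal F_{n-1}]\le e^C$.

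The derivative $\partial_r^2\lambda_{0,t}$ is the variance of $\sum_n\log(g_nJ)(x_n)$ under a reweighted chain. By the contraction in Lemma 1, it lies between $0$ and $C\sum_{n,n'}\vartheta^{|n-n'|}\ell_n\ell_{n'}$, whose mean is at most $Ct$. Thus $\Pi$ is convex and differentiable.

The functions under the limit in (3.1) are convex, so their derivatives converge to $\Pi'$. At $r=1$ these derivatives equal $t^{-1}\sum_sE\log(g_sJ)(X_s)$, which gives $\Pi'(1)=\mathcal I-\Lambda$. Clearly $\Pi(1)=0$, and $\Pi(0)=0$ because $q(\cdot|u)$ is a probability density. ∎

Call an observation record *typical* if (3.2) holds for the finitely many values of $r$ in use. Taylor's formula gives $\|Q_n-K_n\|_{L^1\to L^1}\le e^{C\ell_n}h^k$. On typical records, telescoping and Lemma 1 then give

$$\|Q_{s,t}-K_{s,t}\|_{L^1\to L^1}\le N^{C\delta}h^k,\qquad\|Q_{s,t}\|_{L^1\to L^1}\le2\kappa^2.\tag{3.3}$$

Functions in $\mathcal S=\operatorname{span}\{\phi_i\}$ are continuous piecewise polynomials of bounded degree. They therefore satisfy

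$$\|\sigma\|_\infty\le CN^{1/r}\|\sigma\|_r\quad(1\le r\le2),\qquad\operatorname{Lip}\sigma\le Ch^{-1}\|\sigma\|_\infty.\tag{3.4}$$

We next expand the algorithm along paths. Fix a finite set of integer offsets such that every node $i$ with $\phi_i(x)\ne0$ is displaced from the cell of $x$ by one of them. A *path* $\omega$ from $x$ at time $t$ chooses an offset, which gives a node $i_t$. It then chooses a sample number $j_t$ and an offset from $x_t^{i_tj_t}$, which gives $i_{t-1}$, and continues until it ends at $i_{s+1}$. Its weight is

$$\pi_\omega=\phi_{i_t}(x)g_t(u_{i_t})\prod_{n=s+2}^t\frac1M(J\phi_{i_{n-1}})(x_n^{i_nj_n})\,g_{n-1}(u_{i_{n-1}}).$$

Write $\omega\to l$ if $\omega$ ends at $l$. Then

$$\sigma_t(x)=\sum_lb_l(x)\,\xi_{s+1}^l,\qquad b_l(x)=\sum_{\omega\to l}\pi_\omega.\tag{3.5}$$

The coefficients $b_l$ involve only samples drawn after time $s+1$.

**LEMMA 3.** *Let $r>0$, let the record be typical, and let $0\le s<t\le T$. For every $l$,*

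$$\int E^Y\sum_{\omega\to l}|\pi_\omega|^r\,dx=N^{-1+O(\delta^2)}e^{(t-s)\psi(r)}.\tag{3.6}$$

*If $t-s\le L$, there are at most $N^{C\delta}$ paths from $x$, all with $|\pi_\omega|\le N^{C\delta}$. The probability that two of them end at $l$ is at most $N^{-2+C\delta}$, and*

$$\int E^Y|b_l|^r\,dx\le N^{-1+C\delta^2}e^{(t-s)\psi(r)}.\tag{3.7}$$

*Proof.* We have

$$E|(J\phi_l)(x_n^{ij})|^r=e^{O(h)}N^{-1}p(u_i|u_l)J(u_l)^{r-1}\int|\phi|^r .$$

Samples at different times are independent. So the left side of (3.6) is, up to a bounded factor, $N^{-1}(M^{1-r}\int|\phi|^r)^{t-s}$ times a Riemann sum over $i_{s+2},\dots,i_t$. The logarithm of that sum differs from $\log Z_{s,t}(r)$ by $O(\ell_{s+1}+h\sum_n\ell_n)$. Now (3.2) gives (3.6). It also gives the bound on the weights, and the number of paths is at most $C^L$.

Two different paths can end at the same node only if, at some step, they pass from different samples to a common node. At each step this has conditional probability at most $\kappa/N$. Ending at the prescribed node $l$ costs another factor $\kappa/N$. A union bound over pairs and steps gives $N^{-2+C\delta}$. Outside this event, $|b_l|^r=\sum_{\omega\to l}|\pi_\omega|^r$, and (3.7) follows. ∎

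For $1<r\le2$ and $\theta=1-1/r$, define

$$\|\sigma\|_{\rm n}=N^{-\theta}\|\sigma\|_r,\qquad\|\sigma\|_{\rm w}=\Big(\frac1N\sum_i|P\sigma(u_i)|^r\Big)^{1/r},\qquad\|\sigma\|_*=\|\sigma\|_{\rm n}+\|\sigma\|_{\rm w}.$$

The first quantity controls the sampling noise and the second controls the mean. Indeed, with $[Z]_r=(E^Y|Z|^r)^{1/r}$ and $|\zeta|\le1$,

$$\|Q_t\sigma\|_1\le e^{C\ell_t}\|\sigma\|_{\rm w},\qquad[\langle(A_t-Q_t)\sigma,\zeta\rangle]_r\le e^{C\ell_t}\|\sigma\|_{\rm n}.\tag{3.8}$$

The second bound uses the von Bahr–Esseen inequality [14]: $E|\sum Z_i|^r\le2\sum E|Z_i|^r$ for independent centered variables. For random $\sigma$ we also have $[\|\sigma\|_{\rm w}]_r\le\kappa\sup_{|\zeta|\le1}[\langle\sigma,\zeta\rangle]_r$.

**LEMMA 4.** *Let $1<r\le2$ and $\tau\psi(r)_+<r-1$. For $\sigma_0\in\mathcal S$, put $B=\|\sigma_0\|_{\rm w}+e^{T\psi(r)_+/r}\|\sigma_0\|_{\rm n}$ and $a_t=[\|\sigma_t\|_{\rm n}]_r$. On typical records, for $0\le s<t\le T$ and $|\zeta|\le1$,*

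$$a_t\le N^{C\delta}\big(e^{t\psi(r)/r}a_0+N^{-\theta}e^{t\psi(r)_+/r}B\big),\tag{3.9}$$

$$[\langle\sigma_t-Q_{s,t}\sigma_s,\zeta\rangle]_r\le N^{C\delta}\max_{s\le n<t}a_n,\qquad[\langle\sigma_t,\zeta\rangle]_r\le N^{C\delta}B.\tag{3.10}$$

*Proof.* With $\eta_n=(A_n-Q_n)\sigma_{n-1}$,

$$\sigma_t=Q_{s,t}\sigma_s+\sum_{n=s+1}^tQ_{n,t}\eta_n.\tag{3.11}$$

The first part of (3.10) follows from (3.3) and (3.8). Let $\bar B$ be the supremum of $\|\sigma_0\|_{\rm w}$ and of all $[\langle\sigma_t,\zeta\rangle]_r$ with $1\le t\le T$ and $|\zeta|\le1$. The same estimates give

$$\bar B\le N^{C\delta}\big(\|\sigma_0\|_{\rm w}+\max_{t\le T}a_t\big).\tag{3.12}$$

For $t-s\le L$, split each $\xi_{s+1}^l$ in (3.5) into its conditional mean $P\sigma_s(u_l)$ and a centered part. Given $\sigma_s$ and the $b_l$, the centered parts are independent, with $r$-th moments at most $C\|\sigma_s\|_r^r$. Apply the von Bahr–Esseen inequality to them. To the sum of the means apply Hölder's inequality, since at most $N^{C\delta}$ of the $b_l(x)$ are nonzero. By (3.7),

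$$a_t\le N^{C\delta^2}e^{(t-s)\psi(r)/r}a_s+N^{-\theta+C\delta}\bar B .$$

Iterating over at most $\tau/\delta+1$ blocks gives (3.9) with $\bar B$ in place of $B$. Insert this in (3.12). The coefficient of $\bar B$ on the right is $N^{-\theta+C\delta}e^{T\psi(r)_+/r}$, which tends to zero. Hence $\bar B\le N^{C\delta}B$. ∎

### 3.2. The error law

Large moments may come from rare events, so lower bounds need another quantity. For a random variable $Z$ with an independent copy $Z'$, let

$$D(Z,v)=E\min\{1,|Z-Z'|^2/v^2\}.$$

This is nonincreasing in $v$. For $\lambda\ge1$ and $a\in\mathbb R$,

$$D(Z,\lambda v)\ge\lambda^{-2}D(Z,v),\qquad E\min\{1,|Z-a|^2/v^2\}\ge\tfrac14D(Z,v).\tag{3.13}$$

**LEMMA 5.** *If $S=\sum Z_i$ has independent terms and $\Sigma=\sum D(Z_i,v)$, then*

$$D(S,v)\ge c\min\{1,\Sigma\},\qquad P(|S|\le v)\le C\Sigma^{-1/2}.$$

*Proof.* The second bound is Esseen's concentration inequality [10]. For the first, take $v=1$ and put $H_i=\min\{1,|Z_i-Z_i'|^2\}$. Given their moduli, the differences $Z_i-Z_i'$ have independent symmetric signs. The Paley–Zygmund inequality gives

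$$D(S,1)\ge cE\min\Big\{1,\sum H_i\Big\}\ge cE\Big(1-\prod(1-H_i)\Big)\ge c(1-e^{-\Sigma}).\qquad∎$$

Define

$$\mathcal D_t(v)=\iint\min\{1,|(J\sigma_t)(x)-(J\sigma_t)(x')|^2/v^2\}\,dx\,dx'.$$

Since $q\ge\kappa^{-1}$, Lemma 5 and (3.13) give, conditionally on $\sigma_t$,

$$D(\xi_{t+1}^i,v)\ge c\,\mathcal D_t(v).\tag{3.14}$$

The numerator of the error at time $t+1$ is

$$S_{t+1}=\langle\sigma_{t+1},\varphi-\langle p_{t+1},\varphi\rangle\rangle=\sum_ic_i\xi_{t+1}^i,$$

where the $c_i$ depend only on the observations. Because $\varphi$ is continuous and nonconstant, a fixed positive fraction of them satisfy $|c_i|\ge e^{-C\ell_{t+1}}/N$. Consequently

$$\sum_iD(c_i\xi_{t+1}^i,v)\ge e^{-C\ell_{t+1}}N\,\mathcal D_t(Nv).\tag{3.15}$$

**LEMMA 6.** *Let $\tau\ge0$, $\varepsilon>0$ and $\beta(\tau)=\inf_{0<r\le2}(1+\tau\psi(r))/r$. There are $\gamma\in(0,1)$ and deterministic times $t\le(1-\gamma)\tau\log N$ such that*

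$$P\big(\mathcal D_t(N^{\beta(\tau)-\varepsilon})\ge N^{\gamma-1}\big)\to1 .$$

*Proof.* Since $\Pi(0)=0$, we have $\psi(0+)\ge0$, so the infimum is attained at some $r$. Put $a=\psi'(r)$ and $\chi=ra-\psi(r)$. Minimality gives $\tau\chi\le1$, with equality if $r<2$. In both cases

$$2\beta(\tau)=1+\tau(2a-\chi).\tag{3.16}$$

Fix a small $\gamma>0$, take $\delta$ much smaller, and work on a typical record.

*Step 1: counting large coefficients.* In a block $[s,s+L]$, let $n(x)$ be the number of $l$ with $|b_l(x)|\ge e^{L(a-\gamma)}$. By differentiability, there is $\gamma'\in(0,r)$ with

$$\psi(r\pm\gamma')\le\psi(r)\pm\gamma'a+\gamma\gamma'/2 .$$

Sum (3.6) over $l$ for the exponents $r$ and $r\pm\gamma'$. The paths with $|\log|\pi_\omega|-aL|>\gamma L$ contribute at most a fraction $2e^{-\gamma\gamma'L/2+C\delta L}$ of the sum for the exponent $r$. The expected number of remaining paths, integrated over $x$, is therefore at least $\frac12e^{L(\psi(r)-r(a+\gamma)-C\delta)}$. Discarding paths that share an endpoint changes this number by at most $N^{-1+C\delta}$. Hence

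$$\int E^Yn(x)\,dx\ge e^{-L(\chi+3\gamma)}.\tag{3.17}$$

*Step 2: one block.* Condition on $\sigma_s$, and suppose that $\mathcal D_s(v)\ge\nu$, where $N^{\gamma-1}\le\nu\le N^{-\gamma}$. We show that, with probability at least $1-N^{-c}$,

$$\mathcal D:=\mathcal D_{s+L}(ve^{L(a-\gamma)})\ge\nu e^{-L(\chi+4\gamma)}.\tag{3.18}$$

Write $\mathcal D=\iint H(x,x')\,dx\,dx'$, with $H$ the integrand in its definition.

Suppose that all samples at the space-time nodes visited by paths from one or two given points have been revealed. There are at most $N^{C\delta}$ such nodes. Replacing their samples by fresh copies gives a configuration that has the original law and is independent of what was revealed. In that configuration, each path from a uniform point visits a prescribed space-time node with probability at most $\kappa/N$. Thus, with probability at least $1-N^{-1+C\delta}$, all paths from the new point avoid the revealed nodes. They are then the same in both configurations.

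When the paths from $x$ and $x'$ have disjoint endpoints, the two values of $\sigma_{s+L}$ are independent given the samples after time $s+1$. Since $\nu n(x)\le1$, Lemma 5, (3.13) and (3.14) show that $H(x,x')$ then has conditional mean at least $c\nu n(x)$. By (3.17),

$$E^Y\mathcal D\ge c\nu e^{-L(\chi+3\gamma)}\ge N^{\gamma-1-C\delta}.$$

Revealing the samples on the paths from $x$ and $x'$ determines $H(x,x')$. By the replacement argument, it raises the conditional mean of $\mathcal D$ by at most $N^{-1+C\delta}$. Therefore $\operatorname{Var}^Y\mathcal D\le N^{-1+C\delta}E^Y\mathcal D$, and Chebyshev's inequality proves (3.18).

*Step 3: iteration.* By (A3), $\mathcal D_0(1)\ge c$. Start from $(v,\nu)=(1,N^{-\gamma})$, and apply (3.18) up to the largest multiple $t$ of $L$ not exceeding $(1-(2+4\tau)\gamma)\tau\log N$.

By (3.13), we may at any stage replace $(v,\nu)$ by $(\lambda v,\nu/\lambda^2)$ with $\lambda\ge1$, which preserves $\nu v^2$. If $\chi+4\gamma\le0$, do this after each block to restore $\nu=N^{-\gamma}$. Otherwise $\nu$ decreases, but stays at least $N^{\gamma-1}$ because $t(\chi+4\gamma)\le(1-2\gamma)\log N$.

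The number of blocks is bounded, and each multiplies $\nu v^2$ by $e^{L(2a-\chi-6\gamma)}$. A final replacement brings $\nu$ to $N^{\gamma-1}$. By (3.16), we then have $v^2\ge N^{2\beta(\tau)-C\gamma}$. Choose $\gamma$ with $C\gamma\le2\varepsilon$. ∎

The expression $(1+\tau'\psi(r))/r$ is affine in $\tau'$ and convex in $1/r$. The minimax theorem therefore gives

$$\max_{0\le\tau'\le\tau}\beta(\tau')=\inf_{0<r\le2}\frac{1+\tau\psi(r)_+}{r}.\tag{3.19}$$

**THEOREM 1.** (Error law) *Assume (A1)–(A3), and let $0<\tau<\tau_c$ and $\varepsilon>0$. With probability tending to one,*

$$N^{-\alpha(\tau)-\varepsilon}\le\max_{t\le\tau\log N}\mathcal E_t\le N^{\varepsilon}\big(N^{-\alpha(\tau)}+h^k\big).$$

*The two exponents match whenever $k/d\ge\alpha(\tau)$, and in particular whenever $k\ge d/2$.*

*Proof.* Take $r$ attaining $\alpha(\tau)>0$. For the initial function of the algorithm, $a_0\le CN^{-\theta}$ and $B\le C$. Lemma 4 and (3.3) give, for $t\le T$ and $|\zeta|\le1$,

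$$a_t+[\langle\sigma_t-p_t,\zeta\rangle]_r\le N^{C\delta}\big(N^{-\theta}e^{T\psi(r)_+/r}+h^k\big).\tag{3.20}$$

Use $\zeta=\varphi$ and $\zeta=1$, Markov's inequality and a union bound. This proves the upper bound, and shows that $\max_{t\le T}|\int\sigma_t-1|\to0$ in probability.

The right side of (3.19) equals $1-\alpha(\tau)$, since every $r\le1$ gives a value of at least $1$. Apply Lemma 6 at a maximizing $\tau'$, with $\varepsilon/2$ in place of $\varepsilon$. For $v=N^{-\alpha(\tau)-\varepsilon/2}$, the sum in (3.15) tends to infinity in probability. By Lemma 5, $P(|S_{t+1}|>v)\to1$. Dividing by $\int\sigma_{t+1}$ gives the lower bound. ∎

### 3.3. Convergence uniformly in time

Over an unbounded horizon, rare samples may destroy the approximation. We shall show that it is then rebuilt. The next lemma says that the algorithm has a substantial chance of not shrinking any given function too much.

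**LEMMA 7.** *Let $M>M_c$ and $\tau,\gamma>0$. For large $N$, all nonzero $\sigma_0\in\mathcal S$ and $2\le t\le\tau\log N$,*

$$P\big(\|\sigma_t\|_\infty\ge N^{-2}\|\sigma_0\|_\infty\big)\ge N^{-\gamma}.$$

*Proof.* Choose $r\in(1,2]$ with $\psi(r)<0$, normalize $\|J\sigma_0\|_\infty=1$, and work on a typical record. It suffices to show that $|\int\sigma_t|\ge\kappa N^{-2}$ with probability at least $N^{-C\delta}$. By Hölder's inequality,

$$|E^YZ|\ge2a>0\quad\text{implies}\quad P^Y(|Z|\ge a)\ge(a/[Z]_r)^{1/\theta}.\tag{3.21}$$

Suppose first that $J\sigma_0$ has oscillation at most $1/2$. Then $\sigma_0$ has constant sign and is bounded away from zero. Lemma 1 and (3.3) give $|E^Y\int\sigma_t|\ge c$, while $[\int\sigma_t]_r\le N^{C\delta}$ by (3.10). The claim follows from (3.21).

Otherwise, by (3.4), $J\sigma_0$ is within $1/8$ of its maximum on one ball of volume $c/N$, and within $1/8$ of its minimum on another. Hence $\mathcal D_0(1)\ge c/N$. Write

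$$\int\sigma_t=\sum_ig_1(u_i)z_i\xi_1^i,\qquad z_i=\int A_{1,t}\phi_i .$$

The $z_i$ are independent of the $\xi_1^i$. Lemma 1 and (3.3) give $E^Yz_i\ge c/N$, and (3.10) gives $[z_i]_r\le N^{-1+C\delta}$. By (3.21), the fraction $F$ of nodes with $|g_1(u_i)z_i|\ge N^{-3/2}$ has mean at least $N^{-C\delta}$.

Given the $z_i$, Lemma 5 and (3.14) yield $D(\int\sigma_t,N^{-3/2})\ge cF$. By (3.13),

$$E^Y\min\Big\{1,N^3\Big|\int\sigma_t\Big|^2\Big\}\ge N^{-C\delta}.$$

The event $|\int\sigma_t|<\kappa N^{-2}$ contributes at most $\kappa^2/N$ to this expectation, which proves the claim. ∎

**THEOREM 2.** (Uniform convergence) *Assume (A1), (A2) and $M>M_c$. Let $\alpha_*=\sup\{1-1/r:1<r\le2,\ \psi(r)<0\}$. For every $\varepsilon>0$ there is $c>0$ such that, for large $N$,*

$$\sup_{t\ge0}P\big(\mathcal E_t>N^{\varepsilon}(N^{-\alpha_*}+h^k)\big)\le N^{-c}.$$

*In particular, $\sup_tE\,\mathcal E_t\to0$ at an algebraic rate. Under (A3), $\alpha_*$ cannot be replaced by a larger exponent whenever $k/d>\alpha_*$.*

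*Proof.* Fix $r\in(1,2]$ with $\psi(r)<0$, and put $e_N=N^{-\theta}+h^k$. Since $\theta$ can be arbitrarily close to $\alpha_*$, it suffices to bound $P(\mathcal E_t>N^{2\varepsilon}e_N)$, for $\varepsilon$ so small that $N^{3\varepsilon}e_N\to0$. Let

$$m_t=\int\sigma_t,\qquad\Gamma_t=\|\sigma_t\|_{\rm n}+\|\sigma_t-m_tp_t\|_{\rm w}+|\langle\sigma_t-m_tp_t,\varphi\rangle| .$$

Then $\|\sigma_t\|_*\le\Gamma_t+\kappa|m_t|$. Call $t$ *good* if $m_t\ne0$ and $\Gamma_t\le N^{2\varepsilon}e_N|m_t|$. At a good time, $\mathcal E_t\le N^{2\varepsilon}e_N$.

*Step 1: one window from an arbitrary state.* Choose $\tau$ so large that $e^{s\psi(r)/r}+\vartheta^s\le1/N$ for $s=\lfloor T/2\rfloor$. With $m=\langle\sigma_s,K_{s,T}^*1\rangle$ and $|\zeta|\le1$,

$$\langle\sigma_T-mp_T,\zeta\rangle=\langle\sigma_T-Q_{s,T}\sigma_s,\zeta\rangle+\big\langle\sigma_s,\,Q_{s,T}^*\zeta-\langle p_T,\zeta\rangle K_{s,T}^*1\big\rangle .$$

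On typical records, Lemmas 1 and 4 and (3.3) bound the $[\cdot]_r$ norm of each term by $N^{C\delta}e_N\|\sigma_0\|_*$. The case $\zeta=1$ allows us to replace $m$ by $m_T$. Together with (3.9), this gives

$$[\Gamma_T]_r\le N^{C\delta}e_N\|\sigma_0\|_* .$$

Next, with $p_0$ denoting the exact filter at the start of the window,

$$m_T-m_0=\int(\sigma_T-Q_{0,T}\sigma_0)+\int Q_{0,T}(\sigma_0-m_0p_0)+m_0\int(Q_{0,T}-K_{0,T})p_0 .$$

Lemma 4, (3.8) and (3.3) give $[m_T-m_0]_r\le N^{C\delta}(\Gamma_0+e_N|m_0|)$. By Markov's inequality and Lemma 2, with conditional probability at least $1-N^{-c}$,

$$\Gamma_T\le N^\varepsilon e_N\|\sigma_0\|_*,\qquad|m_T-m_0|\le N^\varepsilon(\Gamma_0+e_N|m_0|).\tag{3.22}$$

These inequalities have two consequences.

- If time $0$ is good, then $|m_T|\ge|m_0|/2$ and $\|\sigma_0\|_*\le C|m_0|$, so time $T$ is good.
- If time $T$ is not good, then $|m_T|\le\Gamma_T/(N^{2\varepsilon}e_N)$, so $\|\sigma_T\|_*\le CN^{-\varepsilon}\|\sigma_0\|_*$.

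*Step 2: recovery.* Consider $n=\lceil4/\varepsilon\rceil$ consecutive windows. If (3.22) holds in all of them and the last endpoint is not good, then none of the endpoints is good. In that case $\|\sigma_{nT}\|_*\le CN^{-4}\|\sigma_0\|_*$, and (3.4) gives

$$\|\sigma_{nT}\|_\infty\le CN^{-3}\|\sigma_0\|_\infty .$$

This is incompatible with the event in Lemma 7. Apply that lemma with $\gamma=c/2$. From any nonzero state, time $nT$ is good with probability at least $N^{-c/2}-nN^{-c}$. From a good state, it is good with probability at least $1-nN^{-c}$.

Hence the probability $\epsilon_t$ that time $t$ is not good for the algorithm satisfies

$$\epsilon_{t+nT}\le nN^{-c}+\big(1-\tfrac12N^{-c/2}\big)\epsilon_t .$$

For $t\le nT$, estimate (3.20) with the present $r$ and horizon $nT$ gives $\epsilon_t\le N^{-c'}$ for some $c'>0$. Therefore $\sup_t\epsilon_t\le N^{-c'}+2nN^{-c/2}$.

Finally, convexity of $\psi$ implies that $\alpha(\tau)\downarrow\alpha_*$ as $\tau\to\infty$. Optimality follows from the lower bound in Theorem 1. ∎

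### 3.4. Breakdown below the threshold

From now on, the norms $\|\cdot\|_{\rm n}$ and $\|\cdot\|_{\rm w}$ are taken with $r=2$. Put $R_t=\|\sigma_t\|_{\rm n}/\|\sigma_t\|_*\in[0,1]$, with $R_t=0$ if $\sigma_t=0$.

**LEMMA 8.** *For each $a\ge1$ there is $c_a>0$ such that, for large $N$, the conditions $R_t\ge1/a$ and $\ell_{t+1}\le a$ imply $E^Y[\mathcal E_{t+1}\mid\sigma_t]\ge c_a$.*

*Proof.* Normalize $\|\sigma_t\|_{\rm n}=1$. Then $\|\sigma_t\|_2^2=N$, $\|\sigma_t\|_{\rm w}\le a$ and $\|\sigma_t\|_\infty\le CN$.

Let $v^2$ be the variance of $J\sigma_t$ under Lebesgue measure. Its mean differs from each $P\sigma_t(u_i)=\int q(\cdot|u_i)J\sigma_t$ by at most $\kappa v$. Hence $\sqrt N\le C(v+a)$, and $\mathcal D_t(N)\ge cv^2/N^2\ge c/N$.

By (3.15), Lemma 5 and (3.13), there is $c'>0$, depending on $a$, such that $|S_{t+1}|\ge c'$ with conditional probability at least $c'$. By (3.8) and Markov's inequality, $|\int\sigma_{t+1}|$ exceeds a suitable constant with probability at most $c'/2$. The quotient is thus bounded below with probability at least $c'/2$. ∎

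For nonnegative kernels we must also exclude large sudden losses of mass.

**LEMMA 9.** *If $\phi\ge0$, then for $t\ge0$ and $1\le y\le(\log N)^2$,*

$$P\big(\|\sigma_{t+1}\|_\infty\le e^{-y}\|\sigma_t\|_\infty\big)\le Ce^{-cy}+N^{-1/5}.$$

*Proof.* Call node $i$ a *child* of node $l$ of the preceding time if one of its samples lies in $\operatorname{supp}\phi_l$. Let $\mu$ be the invariant density of $q$, so that $\mu=\int q(\cdot|u)\mu(u)\,du$ is smooth and positive. For a set $G$ of nodes, let $|G|_\mu$ be $N$ times the $\mu$-measure of the union of their supports. This is comparable to $\#G$.

Nodes join the set $G'$ of children of $G$ independently. The support of $\phi$ consists of at least two unit cubes, because $\phi$ is continuous and nonzero at some lattice point. Invariance of $\mu$ therefore gives

$$E\sum_{i\in G'}|\{i\}|_\mu\ge(2-Ch)|G|_\mu .$$

If $\#G\le N^{1/4}$, the probability that two children have overlapping supports is at most $CN^{-1/2}$. Thus, for a small fixed $\lambda>0$,

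$$Ee^{-\lambda|G'|_\mu}\le e^{-3\lambda|G|_\mu/2}+CN^{-1/2}.$$

For larger $G$ this follows by passing to a subset. If $G\ne\emptyset$, the first term on the right is at most $e^{-c}e^{-\lambda|G|_\mu}$. Iterating on the event of survival shows that the successive generations $G_n$ satisfy

$$P(G_n\ne\emptyset,\ G_{n+1}=\emptyset)\le e^{-cn-c\#G}+CN^{-1/2}.\tag{3.23}$$

Let $n=\lceil c_1y\rceil$, with $c_1$ small. Since the $\phi_i$ are nonnegative and sum to one,

$$|\log\sigma_t|\le C+C\sum_{s\le t}\ell_s.\tag{3.24}$$

For $t<n$, this and the exponential moments of $\ell$ prove the lemma.

Let $t\ge n$. Write $\sigma_{t-n}=\sum v_i\phi_i$ with $v_i>0$, and rank the nodes by decreasing $v_i$. Let $l$ be the first node with descendants at time $t$. If it has none at time $t+1$, then one of two things happens. Either the descendants of the first $j$ nodes die out exactly at time $t+1$, for some $j\le N^{1/4}$, or those of the first $\lfloor N^{1/4}\rfloor$ nodes die out by time $t$. By (3.23), this has probability at most $Ce^{-cn}+CN^{-1/4}$.

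Otherwise, choose a line of descent from $l$ to time $t+1$, using only the cells in which the samples fall. Let $\Phi$ be the product of its $n+1$ interpolation weights, and put $\Sigma=\sum_{s=t-n+1}^{t+1}\ell_s$. Positivity and the choice of $l$ give

$$\|\sigma_t\|_\infty\le e^{C\Sigma}v_l,\qquad\|\sigma_{t+1}\|_\infty\ge e^{-C\Sigma}\Phi v_l .$$

Given their cells, the samples are independent, with densities at most $\kappa^2$ times the uniform ones. A small negative power of the modulus of a nonzero polynomial is integrable on a cube. So, on this event, $E\Phi^{-c}\le C^n$, and also $Ee^\Sigma\le C^n$. Markov's inequality bounds the remaining probability by $C^ne^{-cy}$, which suffices for small $c_1$. ∎

**THEOREM 3.** (Breakdown) *Assume (A1)–(A3) and $M<M_c$. For every $\tau>\tau_c$, with $T=\lfloor\tau\log N\rfloor$,*

$$\liminf_{N\to\infty}\frac1T\sum_{t=1}^TE\,\mathcal E_t>0 .$$

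*For every $\tau<\tau_c$, in contrast, $\max_{t\le T}\mathcal E_t\to0$ in probability.*

*Proof.* The second statement follows from Theorem 1. For the first, it suffices to prove

$$\sum_{t<T}ER_t\ge c\log N.\tag{3.25}$$

Indeed, $R_t\le1$, and $P(\ell_{t+1}>a)$ is uniformly small for large $a$. So (3.25) implies that, for some $a$, the conditions of Lemma 8 hold at a positive expected fraction of the times.

*Case 1: $\phi$ changes sign.* Here $\psi(1)=\log\int|\phi|>0$, and $\tau\psi(r)>r-1$ on $(1,2]$. The right side of (3.19) is therefore greater than $1$. Since $v^2\mathcal D_t(v)\le C\|\sigma_t\|_2^2$, Lemma 6 gives deterministic times $t_1\le T$ at which $\|\sigma_{t_1}\|_{\rm n}\ge N^c$ with probability tending to one.

With $C$ as in (3.8), define

$$V_t=1+\sum_{s=1}^t\big(\|\sigma_s\|_{\rm n}+e^{C\ell_{s+1}}\|\eta_s\|_{\rm w}\big).$$

On typical records, (3.11), (3.3), (3.8) and $\|\cdot\|_{\rm w}\le\kappa\|\cdot\|_1$ give $\|\sigma_t\|_*\le CV_t$. Directly from the algorithm, $E^Y\|A_t\sigma\|_2^2\le e^{C\ell_t}\|\sigma\|_2^2$. Together with (3.8), this bounds the conditional mean of $V_{t+1}-V_t$ by $e^{C(\ell_{t+1}+\ell_{t+2})}\|\sigma_t\|_{\rm n}$. Hence, on typical records,

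$$E^Y\log V_{t_1}\le\sum_{t<t_1}e^{C(\ell_{t+1}+\ell_{t+2})}E^YR_t .$$

The integral of the left side over typical records is at least $c\log N$. The Cauchy–Schwarz inequality, (A2) and $R_t^2\le R_t$ now give (3.25).

*Case 2: $\phi\ge0$.* Here $\psi(1)=0$, and convexity gives $\psi'(1)=1/\tau_c$. Choose $r\in(0,1)$ with $1-r+\tau\psi(r)<0$. By (3.4), subadditivity of $x\mapsto x^r$, and (3.6),

$$E^Y\Big(\int\sigma_T\Big)^r\le CN^{1-r}E^Y\int\sigma_T^r\le N^{1-r+\tau\psi(r)+C\delta^2}$$

on typical records. Thus $\int\sigma_T\le N^{-c}$ with probability tending to one.

Let $z_t=\int Q_{t,T}\sigma_t$. On typical records it is comparable to $\int\sigma_t$, by Lemma 1 and (3.3), and hence to $\|\sigma_t\|_*$. Put $U_t=(\log(z_t/z_{t+1}))_+$ on these records and $U_t=0$ elsewhere. Then $\sum_{t<T}EU_t\ge c\log N$. Since $\min\{1,U_t\}\le2|z_{t+1}/z_t-1|$, (3.8) gives

$$E^Y[\min\{1,U_t\}\mid\sigma_t]\le e^{C\ell_{t+1}}R_t.\tag{3.26}$$

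We claim that $EU_t^2\le C$. For $y\ge1$, (3.26) gives $P(U_t>y,\ R_t\le e^{-y/4})\le Ce^{-y/4}$. On the other hand, (3.4) and $\|\sigma_t\|_2^2\le\|\sigma_t\|_\infty\int\sigma_t$ give

$$z_{t+1}/z_t\ge cR_t^2\,\|\sigma_{t+1}\|_\infty/\|\sigma_t\|_\infty .$$

Lemma 9 thus yields $P(U_t>y)\le Ce^{-cy}+N^{-1/5}$. By (3.24), $U_t\le C\log N$, so the claim follows.

Finally, $U_t\le y\min\{1,U_t\}+U_t^2/y$ for $y\ge1$. Hence $EU_t\le Cy\,ER_t+C/y$. Summing over $t$ and fixing $y$ large proves (3.25). ∎

**Note 2.** If $\phi\ge0$, the numerator in (1.1) is convex and vanishes at $r=1$. By Lemma 2,

$$\log M_c=\mathcal I-\Lambda+\int\phi\log\phi,$$

and the integral equals $-d/2$ for multilinear interpolation.

If $k\ge3$, the identity $\sum_z|z-x|^2\phi(x-z)=0$ forces $\phi$ to change sign. The quotient in (1.1) then tends to infinity as $r\downarrow1$, so it has a minimizer $r_c>1$. Every $M>M_c$ then has $\alpha_*\ge1-1/r_c$. The threshold is finite for every kernel, whatever its Lebesgue constant.

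## 4. Examples

The following examples are evaluated analytically.

**Example 1.** We compare cubic and linear interpolation. The one-dimensional cubic Lagrange kernel is $\frac12(1-x^2)(2-|x|)$ for $|x|\le1$, and $\frac16(1-|x|)(2-|x|)(3-|x|)$ for $1\le|x|\le2$. Its integrals $c_r=\int|\phi|^r$ satisfy

$$c_1=\tfrac76,\qquad c_2=\tfrac{733}{945},\qquad c_3=\tfrac{2047}{3360}+\tfrac1{4320}.$$

For $1\le r\le2$, Hölder's inequality and log-convexity give

$$\log c_r\ge r\log c_1-(r-1)\log4,\qquad\log c_r\ge\log c_2+(2-r)\log(c_2/c_3).$$

Use the first bound for $r\le7/6$ and the second for $r\ge7/6$. They give $\log c_r\ge-(r-1)/3$. Since $\Pi(r)\ge(r-1)(\mathcal I-\Lambda)$, every model satisfying (A1) and (A2) has

$$M_c^{\rm cubic}\ge e^{d/6}M_c^{\rm linear}.$$

For a concrete case, take $d=1$ and $\mathcal P_a(x)=(1-a^2)/(1-2a\cos2\pi x+a^2)$. Let $f'=\mathcal P_a$ and $g(y|x)=\mathcal P_b(y-x)$, with $a,b\in(0,1)$, and let $X_0$ and $W_t$ be uniform. The Poisson formula gives $\Lambda=\log(1-a^2)$ and $\mathcal I=-\log(1-b^2)$, so

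$$M_c^{\rm linear}=\frac{e^{-1/2}}{(1-a^2)(1-b^2)}.$$

For $a=b=0.9$ this is about $16.8$, while $M_c^{\rm cubic}>19.8$. With $M=10$, the linear scheme breaks down after about $1.93\log N$ steps, although the exact filter forgets its past in one step. With $M=17$, $18$ or $19$, the linear scheme converges uniformly in time and the cubic scheme breaks down.

**Example 2.** Consider an Euler step $f(x)=x+\Delta b(x)$ with $b$ smooth, $\Delta\|Db\|_\infty<1$ and nondegenerate wrapped Gaussian noise. Let the observations be $Y_t=\Delta G(X_t)+\sqrt\Delta\,V_t$, with $G$ smooth and $V_t$ standard Gaussian. Then

$$\int\frac{g(y|x)^2}{g(y|x')}\,dy=e^{\Delta|G(x)-G(x')|^2}.$$

Apply Jensen's inequality to the logarithm in (3.1), and then to $1/p(Y_{1:t})$. This gives

$$\Pi(2)\le\Delta\,(\operatorname{diam}G(\mathcal B))^2-d\log(1-\Delta\|Db\|_\infty).$$

Suppose the right side is less than $d\log(3/2)$ for multilinear interpolation, or less than $d\log(945/733)$ for cubic interpolation. Then $\psi(2)<0$ already for $M=1$. For such a fixed step size, one backward solve per node gives an error of at most $N^\varepsilon(N^{-1/2}+h^k)$, uniformly in time in the sense of Theorem 2. With cubic interpolation, this is the Monte Carlo exponent $1/2$ in all dimensions $d\le8$.
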